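# A Tight Exponential Bound under ETH for the Worst Optimal Value of a Bounded Sum of Linear Ratios with Interval Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact, bounded data, output-space methods minimize a sum of a fixed number $p$ of linear ratios within $\varepsilon$ at a cost polynomial in $1/\varepsilon$, whatever the signs of the numerators. We determine how far this extends to interval data. Fix $p\ge2$, and suppose that the numerators are bounded by a constant and that the denominators lie between two positive constants. We compute the worst optimal value within additive error $\varepsilon$ in time $2^{O(\varepsilon^{-(p-1)/2})}$ times a polynomial in the input length. Under the exponential time hypothesis (ETH), this exponent is optimal up to a constant factor. The lower bound holds with exact constraints and only two numerators that change sign, and the problem is strongly NP-hard already for $p=2$. In contrast, the cost is polynomial if at most one numerator changes sign, or if $\varepsilon$ exceeds a suitable constant times the squared uncertainty of the denominators.

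## 1. Introduction

We study the interval linear fractional program

$$
\text{(ILFP)}\qquad \min\ \sum_{i=1}^p\frac{c_i^Tx+d_i}{e_i^Tx+f_i}\qquad\text{s.t. } Ax\le b,\quad x\ge0,\quad x\in\mathbb R^n. \tag{1}
$$

Every entry of $c_i,d_i,e_i,f_i,A,b$ ranges independently over a closed interval with rational endpoints. A choice of all entries is a *scenario*. The *worst optimal value* $V^*$ is the largest optimal value of (1) over all scenarios. We make one standing assumption.

**(A)** The integers $p\ge2$ and $R\ge2$ are fixed. In every scenario the feasible set is nonempty and bounded, and on it $|c_i^Tx+d_i|\le R$ and $1\le e_i^Tx+f_i\le R$.

Implied constants depend only on $p$ and $R$. The tolerance $\varepsilon\in(0,1)$ is rational, and $L$ is the bit length of the input, including $\varepsilon$.

For exact data, a single ratio reduces to linear programming [2], whereas two ratios are NP-hard [3]. For fixed $p$ and positive ratios there are fully polynomial approximation schemes [4–6]. Huang, Gao, Zhang, and Liu [1] branch on the $p$ denominators. Their relaxation error is linear in the edge length, so under (A) their method needs $O(\varepsilon^{-p})$ linear programs. Following [6], they first make each numerator nonnegative by adding a multiple of its denominator. They conclude by proposing the study of uncertain data, including intervals.

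For interval data, the optimal value range of one ratio is treated in [7, 8]. Hladík [9] showed that for a *maximum* of arbitrarily many ratios it follows from two to four problems with exact data. Hardness of the worst optimal value is known for interval linear programs with equations [10], flows with interval capacities [11], and linear programs with parametric matrices [12]. In those hardness results the uncertainty lies in the constraints. We know of no earlier approximation scheme for $V^*$, or lower bound in terms of $\varepsilon$, for a fixed-length *sum* of ratios with numerators of arbitrary sign.

The shift used in [1, 6] makes numerator and denominator depend on the same uncertain coefficients, so it leaves the class (1). We show that this obstacle is essential. Let $\omega$ be the largest uncertainty in the value of a denominator; it is defined in Section 2, together with the numerators whose signs matter. Under (A), we prove the following.

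1. If at most one numerator changes sign, or if $\varepsilon\ge8pR\omega^2$, then $V^*$ can be approximated within $\varepsilon$ in time $\operatorname{poly}(L,1/\varepsilon)$ (Theorem 2).
2. In general, time $2^{O(\varepsilon^{-(p-1)/2})}\operatorname{poly}(L)$ suffices (Theorem 5).
3. Under ETH there is $c_p>0$ for which time $2^{c_p\varepsilon^{-(p-1)/2}}\operatorname{poly}(L)$ does not suffice. This holds even if the constraints are exact, only two numerators change sign, and $\varepsilon\ge\omega^2/36000$ (Theorem 6).
4. Unconditionally, covering the worst scenarios by convex sets of $\varepsilon$-worst scenarios takes $2^{\Theta(\varepsilon^{-(p-1)/2})}$ sets in the worst case (Theorems 5 and 6).

Several ingredients come from earlier work. The upper bound uses the normalization of [2] and, as in Vavasis [13], a grid of mesh $\sqrt\varepsilon$ in the concave directions. Counting all convex sets in the resulting output space by Bronshtein's theorem [14] would give the exponent $p-1$. We halve it by encoding dual certificates with a constant number of bits per grid point (Theorem 4). That encoding is similar in spirit to the hierarchies of Macbeath regions in [15]. The lower bound uses a monotone arrangement of points, suggested by Fitzpatrick's representation of monotone sets [16]. The midpoint argument for result 4 is that of [17].

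Section 2 gives an equivalent problem and settles the polynomial cases. Section 3 develops the algorithm, Section 4 constructs the hard problems, and Section 5 concludes.

## 2. Equivalent Problem of (ILFP)

Underlines and overlines denote interval endpoints. Put

$$
X=\{x\ge0:\overline Ax\le\underline b\},\qquad g_i(x)=\overline c_i^{\,T}x+\overline d_i .
$$

Let $\Theta$ be the box of denominator coefficients $\theta=(e_i,f_i)_{i=1}^p$, and write $h_i(x;\theta)=e_i^Tx+f_i$. The lower and upper endpoints give functions $\underline h_i\le h_i\le\overline h_i$ on $X$. Define

$$
\omega=\max_i\max_{x\in X}\bigl(\overline h_i(x)-\underline h_i(x)\bigr).
$$

Numerator $i$ *changes sign* if $g_i$ takes both positive and negative values on $X$. The equivalent problem is

$$
\text{(EP)}\qquad\max_{\theta\in\Theta}V(\theta),\qquad V(\theta)=\min_{x\in X}f(x;\theta),\qquad f(x;\theta)=\sum_{i=1}^p\frac{g_i(x)}{h_i(x;\theta)}. \tag{2}
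$$

**Theorem 1.** *The maximum in (EP) is attained and equals $V^*$. If numerator $i$ does not change sign, then $(e_i,f_i)$ can be fixed without changing this value: at the lower endpoints if $g_i\ge0$ on $X$, and at the upper endpoints if $g_i\le0$ on $X$.*

*Proof.* Since $x\ge0$, the set $X$ is contained in the feasible set of every scenario, and $g_i$ is the pointwise largest numerator. Denominators are positive, so none of the stated replacements decreases the optimal value. Finally, $V$ is continuous on the compact set $\Theta$. □

Note that $|V(\theta)|\le pR$. An *$\varepsilon$-solution* is a rational pair $(t,\theta)$ with $\theta\in\Theta$ and

$$
t\le V(\theta)\le V^*\le t+\varepsilon .
$$

We use the following standard device of robust optimization [18].

**Lemma 1.** *Let $Y=\{x\ge0:A'x\le b'\}$ be a nonempty polytope, and let $\psi,\psi_0$ be affine in $\theta$. Then $\psi(\theta)^Tx+\psi_0(\theta)\ge0$ for all $x\in Y$ if and only if some $\pi\ge0$ satisfies*

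$$
\psi(\theta)+A'^T\pi\ge0,\qquad \psi_0(\theta)-b'^T\pi\ge0 .
$$

*Hence the $\theta\in\Theta$ satisfying finitely many such conditions form a polytope, and one linear program finds a point of it or shows that it is empty.*

*Proof.* Apply linear programming duality to $\min_{x\in Y}\psi(\theta)^Tx$. □

**Theorem 2.** *Assume (A). An $\varepsilon$-solution can be found in time $\operatorname{poly}(L,1/\varepsilon)$ if (i) at most one numerator changes sign, or (ii) $\varepsilon\ge8pR\omega^2$.*

*Proof.* In case (i), relabel the ratios and use Theorem 1 to make $h_2,\dots,h_p$ exact.

In both cases, cover $[-R,R]^p\times[1,R]^p$ by $O(\tau^{-2p})$ closed cubes $C$ of side $\tau$. Let $X_C=\{x\in X:(g(x),\underline h(x))\in C\}$. For each nonempty $X_C$, let $(\hat g,\hat h)$ be the value of $(g,\underline h)$ at one of its vertices. On $X_C$ define, in the two cases respectively,

$$
f_C=\frac{\hat g_1}{h_1(x;\theta)}+\sum_{i\ge2}\frac{\hat g_i}{\hat h_i},
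\qquad
f_C=\sum_{i}\left(\frac{\hat g_i}{\hat h_i}-\frac{\hat g_i}{\hat h_i^2}\bigl(h_i(x;\theta)-\underline h_i(x)\bigr)\right).
$$

In case (i), $|f-f_C|=O(\tau)$. In case (ii), the identity

$$
\frac1h=\frac1{\underline h}-\frac{h-\underline h}{\underline h^2}+\frac{(h-\underline h)^2}{h\,\underline h^2}
$$

gives $|f-f_C|\le pR\omega^2+O(\tau)$. Taking $\tau$ to be a small constant multiple of $\varepsilon$, we obtain $|f-f_C|\le\varepsilon/4$ on $X_C\times\Theta$ in both cases.

For fixed $t$, the condition "$f_C\ge t$ on $X_C$ for all $C$" has the form in Lemma 1, after multiplication by $h_1$ in case (i). Find the largest multiple $t$ of $\varepsilon/4$ in $[-pR-1,pR]$ for which some $\theta$ satisfies it. A maximizer of $V$ shows that $t\ge V^*-\varepsilon/2$. Also $V(\theta)\ge t-\varepsilon/4$. Thus $(t-\varepsilon/4,\theta)$ is an $\varepsilon$-solution. □

## 3. Output-Space Algorithm

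The algorithm branches on families of affine functions that could certify a lower bound on $V(\theta)$. For each family, a linear program searches for $\theta$. Put

$$
k=p-1,\qquad q=2p-1,\qquad Q=[-1,1]^q .
$$

Norms without a subscript are Euclidean.

### 3.1. Bounding

Define $u(x;\theta)=(w_1,\dots,w_p,v_1,\dots,v_k)$ by

$$
w_i=\frac{g_i+(R+1)h_i}{3R^2h_p},\qquad v_i=\frac{h_i}{h_p}. \tag{3}
$$

By (A), $u$ lies in the box $U=[1/(3R^3),1]^p\times[1/R,R]^k$. The coordinates in (3) have a common positive affine denominator, so $K(\theta)=\{u(x;\theta):x\in X\}$ is compact and convex. Moreover,

$$
f(x;\theta)=F(u):=3R^2\Bigl(\sum_{i=1}^k\frac{w_i}{v_i}+w_p\Bigr)-p(R+1).
$$

Let $Pu=(w_1,\dots,w_k)\in[0,1]^k$, $\gamma=3R^6$, and $\Phi(u)=F(u)+\gamma\|Pu\|^2$. The Hessian block of $\Phi$ in $(w_i,v_i)$ has positive diagonal entries and determinant $3R^2(4\gamma w_iv_i-3R^2)/v_i^4$. This is positive because $w_iv_i\ge1/(3R^4)$. Hence $\Phi$ is convex on $U$.

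Fix a positive integer $b_0$ such that $B=b_0Q$ contains $\nabla\Phi(U)$. For $s\in\mathbb R^k$ and $a\in B$, put

$$
\Phi^*(a)=\max_{u\in U}\bigl(a^Tu-\Phi(u)\bigr),\qquad
\ell_{s,a}(u)=a^Tu-\Phi^*(a)-2\gamma s^TPu+\gamma\|s\|^2 ,
$$

$$
E_\theta(s,a)=\frac1\gamma\Bigl(V(\theta)-\min_{u\in K(\theta)}\ell_{s,a}(u)\Bigr).
$$

All terms are uniformly bounded for $s\in\{0,1\}^k$, $a\in B$, and $u\in U$. We can therefore fix an integer $\Lambda\ge k$, depending only on $p$ and $R$, such that $E_\theta\le\Lambda$ on $\{0,1\}^k\times B$.

Call a continuous function $E:\mathbb R^k\times B\to\mathbb R$ *admissible* if

- $E(s,a)+\|s\|^2$ is jointly convex;
- $\min_{a\in B}E(s,a)\le0$ for every $s\in\mathbb R^k$;
- $E\le\Lambda$ on $\{0,1\}^k\times B$.

**Theorem 3.** *Assume (A).*

*(i) For all $u\in U$, $s\in\mathbb R^k$, and $a\in B$, we have $\ell_{s,a}(u)\le F(u)+\gamma\|Pu-s\|^2$.*

*(ii) For every $\theta\in\Theta$, the function $E_\theta$ is admissible.*

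*Proof.* (i) This follows from $a^Tu-\Phi^*(a)\le\Phi(u)$.

(ii) We have

$$
\gamma\bigl(E_\theta(s,a)+\|s\|^2\bigr)=V(\theta)+\Phi^*(a)+\max_{u\in K(\theta)}\bigl(2\gamma s^TPu-a^Tu\bigr),
$$

which is continuous and jointly convex.

Given $s$, let $u_s$ minimize $\Phi(u)-2\gamma s^TPu$ over $K(\theta)$, and take $a=\nabla\Phi(u_s)$. Convexity gives $\Phi^*(a)=a^Tu_s-\Phi(u_s)$. By the first-order optimality condition, every $u\in K(\theta)$ satisfies

$$
\ell_{s,a}(u)\ge\ell_{s,a}(u_s)=F(u_s)+\gamma\|Pu_s-s\|^2\ge V(\theta).
$$

Thus $E_\theta(s,a)\le0$. The third property holds by the choice of $\Lambda$. □

### 3.2. Branching

Let $G_j=2^{-j}\mathbb Z^k\cap[0,1]^k$. We must guess a good slope $a$ at each point of a grid of mesh about $\sqrt\varepsilon$. Independent guesses would cost $O(\log(1/\varepsilon))$ bits per point. The next theorem removes the logarithm by also guessing, from coarse grids to fine ones, the approximate shape of the set of good slopes.

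**Theorem 4.** *For every integer $J\ge0$ one can list, in time $2^{O(2^{kJ})}$, a family $\mathcal A_J$ of maps $G_J\to B$, whose values are rational with $O(J+1)$ bits, with the following property. For every admissible $E$, some $a\in\mathcal A_J$ satisfies*

$$
E(s,a(s))\le\Lambda4^{-J}\qquad\text{for all }s\in G_J .
$$

*Proof.* *Construction.* We attach a vector $a_j(s)$ and a matrix $T_j(s)$ to each $s\in G_j$. Start with $a_0(s)=0$ and $T_0(s)=2b_0I$.

For $s\in G_{j+1}$, let $s^-,s^+\in G_j$ be obtained by rounding all coordinates down and up, so that $s=(s^-+s^+)/2$. At each such $s$, branch over all choices of

- a $q\times q$ matrix $S$ whose entries are multiples of $1/(12q^2)$ in $[-4,4]$;
- a vector $\zeta\in\mathbb Z^q$ with $\|\zeta\|_\infty\le20q(q+1)$.

Then set

$$
T_{j+1}(s)=T_j(s^-)S,\qquad
a_{j+1}(s)=\frac{a_j(s^-)+a_j(s^+)}2+\frac{T_{j+1}(s)\zeta}{q+1}. \tag{4}
$$

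Let $\mathcal A_J$ consist of the resulting maps $a_J$ that take values in $B$. There are $O(1)$ choices at each of $\sum_{j\le J}|G_j|=O(2^{kJ})$ points. The numbers at level $j$ have magnitude $2^{O(j+1)}$ and denominators dividing $(q+1)(12q^2)^j$. This proves the time and size bounds.

*Sublevel sets.* Fix an admissible $E$. For $\lambda\ge0$, let

$$
D(s,\lambda)=\{a\in B:E(s,a)\le\lambda\},\qquad W(s,\lambda)=D(s,\lambda)-D(s,\lambda).
$$

These sets are nonempty, compact, and convex, and they increase with $\lambda$. Joint convexity gives

$$
\tfrac12D(s,\lambda)+\tfrac12D(s',\lambda')\subseteq D\Bigl(\frac{s+s'}2,\ \frac{\lambda+\lambda'}2+\frac{\|s-s'\|^2}4\Bigr). \tag{5}
$$

We also have

$$
W(s,\kappa\lambda)\subseteq\kappa W(s,\lambda)\quad(\kappa\ge1),\qquad
W(s,\lambda)\subseteq2W\bigl(s',\tfrac\lambda2+\|s-s'\|^2\bigr). \tag{6}
$$

For the first inclusion, contract $D(s,\kappa\lambda)$ by the factor $1/\kappa$ toward a point of $D(s,0)$. For the second, average $D(s,\lambda)$ with a fixed point of $D(2s'-s,0)$ and apply (5).

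*Invariant.* Put $\lambda_j=\Lambda4^{-j}$. We show that the choices can be made so that, for all $j$ and all $s\in G_j$, the matrix $T_j(s)$ is invertible and

$$
a_j(s)\in D(s,\lambda_j),\qquad T_j(s)Q\subseteq W(s,\lambda_j)\subseteq4q\,T_j(s)Q. \tag{7}
$$

This holds for $j=0$, since $D(s,\Lambda)=B$ on $G_0$.

Assume (7) for $j$, and fix $s\in G_{j+1}$. Write $\lambda=\lambda_{j+1}$, $W=W(s,\lambda)$, and $T=T_j(s^-)$. Since $\|s-s^\pm\|^2\le k4^{-j-1}\le\lambda$, (6) gives

$$
W(s^-,4\lambda)\subseteq2W(s,3\lambda)\subseteq6W,\qquad W\subseteq2W(s^-,4\lambda).
$$

Hence the symmetric convex body $Z=T^{-1}W$ satisfies $\frac16Q\subseteq Z\subseteq8qQ$.

*Choice of $S$.* Let $Y$ maximize $|\det Y|$ among matrices with columns in $Z$. Symmetry and convexity give $YQ\subseteq qZ$, and Cramer's rule gives $Z\subseteq YQ$. Consequently $\|Y^{-1}\|_\infty\le6$ in the operator norm. The entries of $Y$ have absolute value at most $8q$.

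Obtain $S$ by rounding each entry of $Y/(2q)$ to the nearest multiple of $1/(12q^2)$. This is a permitted choice, and

$$
S=\frac1{2q}Y(I+H),\qquad \|H\|_\infty\le2q\cdot6\cdot\frac q{24q^2}=\frac12 .
$$

Thus $S$ is invertible and $\frac12Q\subseteq(I+H)Q\subseteq2Q$. It follows that $SQ\subseteq Z\subseteq4qSQ$. So $T'=TS$ satisfies the second part of (7).

*Choice of $\zeta$.* By (5), the point $\bar a=(a_j(s^-)+a_j(s^+))/2$ lies in $D(s,5\lambda)$. The set $D=D(s,\lambda)$ has interior points, because $W$ does.

A convex body $D\subset\mathbb R^q$ with centroid $c$ satisfies $c-D\subseteq q(D-c)$ [19]. Therefore $W\subseteq(q+1)(D-c)$, and $D$ contains $c+T'Q/(q+1)$. Every translate of $Q$ contains an integer point. Hence $D$ contains a point

$$
a'=\bar a+\frac{T'\zeta}{q+1},\qquad\zeta\in\mathbb Z^q .
$$

Finally,

$$
a'-\bar a\in W(s,5\lambda)\subseteq5W\subseteq20q\,T'Q,
$$

so $\|\zeta\|_\infty\le20q(q+1)$. This completes the induction, and (7) for $j=J$ proves the theorem. □

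### 3.3. Pruning

Let $J$ be the least nonnegative integer with $\gamma\Lambda4^{-J}\le\varepsilon/4$. Then $2^J=O(\varepsilon^{-1/2})$.

For $a\in\mathcal A_J$ and $s\in G_J$, replace $\Phi^*(a(s))$ by a rational upper estimate with error at most $\varepsilon/4$. A grid search on $U$ finds one in time $\operatorname{poly}(L,1/\varepsilon)$, since the function being maximized is $O(1)$-Lipschitz. We obtain a rational affine function $\tilde\ell_s$ with

$$
\ell_{s,a(s)}-\varepsilon/4\le\tilde\ell_s\le\ell_{s,a(s)} .
$$

Define

$$
\Theta(a,t)=\bigl\{\theta\in\Theta:\ \tilde\ell_s(u(x;\theta))\ge t\ \text{ for all }x\in X,\ s\in G_J\bigr\}.
$$

After multiplication by $h_p(x;\theta)$, these conditions have the form in Lemma 1. Thus $\Theta(a,t)$ is a polytope, and one linear program tests whether it is empty. If it is, the branch $a$ is pruned at level $t$.

For every $u\in U$, some $s\in G_J$ satisfies $\gamma\|Pu-s\|^2\le\gamma k4^{-J}\le\varepsilon/4$. Theorem 3(i) therefore gives

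$$
\theta\in\Theta(a,t)\quad\Longrightarrow\quad V(\theta)\ge t-\varepsilon/4. \tag{8}
$$

Conversely, Theorem 4 applied to $E_\theta$ gives $a\in\mathcal A_J$ with $\ell_{s,a(s)}\ge V(\theta)-\varepsilon/4$ on $K(\theta)$ for every $s\in G_J$. Hence

$$
t\le V(\theta)-\varepsilon/2\quad\Longrightarrow\quad\theta\in\Theta(a,t)\ \text{ for some }a\in\mathcal A_J. \tag{9}
$$

### 3.4. Statement of the Algorithm

**Step 0 (initialization).** Form (EP), compute $J$, and set $t=pR$.

**Step 1 (branching).** Generate $\mathcal A_J$ by (4).

**Step 2 (pruning).** For each $a\in\mathcal A_J$, test whether $\Theta(a,t)$ is empty.

**Step 3 (termination).** If some test finds a point $\theta$, return $(t-\varepsilon/4,\theta)$. Otherwise decrease $t$ by $\varepsilon/4$ and go to Step 2.

### 3.5. Complexity of the Algorithm

Let $\chi(\varepsilon)$ be the least number of convex subsets of $\{\theta\in\Theta:V(\theta)\ge V^*-\varepsilon\}$ whose union contains every maximizer of $V$.

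**Theorem 5.** *Assume (A). The algorithm returns an $\varepsilon$-solution in time $2^{O(\varepsilon^{-(p-1)/2})}\operatorname{poly}(L)$. Moreover, $\chi(\varepsilon)\le2^{O(\varepsilon^{-(p-1)/2})}$, whatever the number of uncertain coefficients.*

*Proof.* By (9), the algorithm stops no later than the first level with $t\le V^*-\varepsilon/2$. It therefore performs $O(1/\varepsilon)$ rounds and stops with $t\ge V^*-3\varepsilon/4$. By (8), its output is an $\varepsilon$-solution. Each round solves $|\mathcal A_J|\le2^{O(\varepsilon^{-k/2})}$ linear programs of size $\operatorname{poly}(L,1/\varepsilon)$.

By (8) and (9), the polytopes $\Theta(a,V^*-\varepsilon/2)$, $a\in\mathcal A_J$, form a cover of the required kind. □

## 4. Examples and the Lower Bound

The first example shows why neither endpoint scenarios nor the usual shift can replace the algorithm.

**Problem 1.**

$$
\min_{0\le x\le1}\ \frac{2x-1}{\theta}+\frac{2-4x}{3},\qquad\theta\in[1,2].
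$$

Here $V(\theta)=-|1/\theta-2/3|$. Thus $V^*=0$, attained only at the interior point $\theta=3/2$. The shift rewrites the first ratio as $(2x+\theta-1)/\theta-1$. If the new constant $\theta-1$ is treated as an independent interval $[0,1]$, the worst optimal value becomes $\min_{0\le x\le1}(2+2x)/3=2/3$.

**Problem 2.** Fix $p\ge2$, and again let $k=p-1$. Take a Boolean formula with $\nu\ge1$ variables and $\mu\ge0$ clauses, each consisting of one to three distinct literals. For every literal $l$ we introduce two uncertain coefficients $\alpha_l,\beta_l\in[0,1]$. For a set $\Gamma$ of literals, write $\alpha(\Gamma)=\sum_{l\in\Gamma}\alpha_l$, and similarly for $\beta$.

We form $N=4\nu+\mu$ *tests*:

- type 1: one for each complementary pair $\Gamma=\{l,\neg l\}$, and one for each clause $\Gamma$;
- type 2: one for each complementary pair $\Gamma$;
- type 3: one for each literal $l$.

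Put

$$
M=\lceil N^{1/k}\rceil,\qquad\delta=\frac1{kM},\qquad\eta=\frac\delta{400}.
$$

Give each test $j$ a different vector $(\xi_2,\dots,\xi_p)\in\{0,\delta,\dots,(M-1)\delta\}^k$, and set $\xi_1=-\sum_{i\ge2}\xi_i\in(-1,0]$. Define $\rho^j,\sigma^j\in\mathbb R^p$ by the table below, with $\sigma_i^j=0$ for $i\ge3$.

| Type | $\rho^j-\xi$ | $\sigma^j_1$ | $\sigma^j_2$ |
|---|---|---|---|
| 1 | $(-1,4,0,\dots,0)$ | $\eta(\alpha(\Gamma)-1)$ | $0$ |
| 2 | $(5,-2,0,\dots,0)$ | $0$ | $\eta(\beta(\Gamma)-1)$ |
| 3 | $(2,1,0,\dots,0)$ | $\eta\alpha_l/(\rho_1^j-\eta)$ | $\eta(\beta_l-1)/(\rho_2^j+\eta)$ |

The table gives

$$
\sum_i\rho_i^j=3,\qquad-2\le\rho^j_i\le5,\qquad-\eta\le\sigma_i^j\le2\eta,\qquad\|\rho^j-\rho^{j'}\|_\infty\ge\delta\quad(j\ne j'). \tag{10}
$$

In addition, $1\le|\rho_i^j|\le2$ whenever $\sigma_i^j$ is not identically zero. Set

$$
y_i^j=\rho_i^j(\rho_i^j+13),\qquad z_i^j=(\rho_i^j+13)(1+\sigma_i^j),\qquad r_i^j=\frac{y_i^j}{z_i^j}=\frac{\rho_i^j}{1+\sigma_i^j}.
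$$

Then $|y_i^j|\le90$ and $10\le z_i^j\le20$. The problem is to minimize $\sum_ig_i/h_i$, where

$$
g_i=\frac1{100}\sum_jy_i^jx_j,\qquad h_i=\frac1{10}\sum_jz_i^jx_j,\qquad \sum_{j=1}^Nx_j=1,\quad x\ge0. \tag{11}
$$

To put (11) in the form (1), each uncertain coefficient must occur only once. Observe that $z_1^j$ is affine in $\alpha$ and $z_2^j$ is affine in $\beta$, with nonnegative slopes. Add nonnegative variables defined by the exact equations

$$
x_l'=\frac1{10}\sum_j\frac{\partial z_1^j}{\partial\alpha_l}x_j,\qquad x_l''=\frac1{10}\sum_j\frac{\partial z_2^j}{\partial\beta_l}x_j ,
$$

and write every equation as two inequalities. Now $h_1$ is an exact linear form plus $\sum_l\alpha_lx'_l$, and $h_2$ is an exact linear form plus $\sum_l\beta_lx''_l$.

This instance of (ILFP), with $\theta=(\alpha,\beta)$, is constructible in polynomial time. All its data are quotients of integers bounded by a polynomial in $N$. It satisfies (A) with $R=2$, and $\omega\le18\cdot3\eta/10\le6\eta$. Only $h_1,h_2$ are uncertain, and only $g_1,g_2$ change sign.

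Define the *margin* of test $j$ by $\varphi_j=\sum_ir_i^j-3$. The first lemma shows that mixing tests never helps the minimizer.

**Lemma 2.** *In Problem 2, every scenario satisfies $10V(\theta)=3+\min_j\varphi_j$.*

*Proof.* The vertex $x_j=1$ gives $10f=3+\varphi_j$. For a general feasible $x$, put $\bar z_i=\sum_jx_jz_i^j\in[10,20]$. Since $y_i^j=z_i^jr_i^j$, the covariance identity gives

$$
10f=\sum_jx_j(3+\varphi_j)+\sum_{j<j'}x_jx_{j'}\sum_{i=1}^p\frac{(z_i^j-z_i^{j'})(r_i^j-r_i^{j'})}{\bar z_i}. \tag{12}
$$

It suffices to prove that each inner sum is nonnegative.

By (10) and the sentence following it, $|r_i^j-\rho_i^j|\le5\eta$ and $|z_i^j-\rho_i^j-13|\le36\eta$. Thus $|z_i^j-r_i^j-13|$ is at most $41\eta$ for $i\le2$, and it is zero for $i\ge3$.

For $j\ne j'$, let $\Delta=\|r^j-r^{j'}\|_\infty$. Then $\Delta\ge\delta-10\eta=390\eta$. The inner sum in (12) is therefore at least

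$$
\frac{\Delta^2}{20}-2\cdot\frac{82\eta\Delta}{10}=\frac{\Delta(\Delta-328\eta)}{20}>0 .\qquad\square
$$

In particular, each single scenario is solved exactly by inspecting $N$ vertices. The difficulty lies entirely in choosing the scenario.

**Lemma 3.** *In Problem 2, the following hold.*

*(i) No scenario makes all margins positive.*

*(ii) If $\alpha_l\in\{0,1\}$ is the truth value of $l$ in a satisfying assignment and $\beta_l=1-\alpha_l$, then all margins are nonnegative.*

*(iii) If all margins are at least $-\eta^2/50$, then every $\alpha_l$ lies in $[0,\frac15]\cup[\frac45,1]$, and the formula is satisfiable.*

*Proof.* We omit the index $j$. For a test of type $i\in\{1,2\}$ we have $\rho_i\le-1$, and

$$
\varphi=\frac{|\rho_i|\,\sigma_i}{1+\sigma_i}. \tag{13}
$$

For a test of type 3,

$$
r_1=\frac{\rho_1(\rho_1-\eta)}{\rho_1-\eta+\eta\alpha_l},\qquad r_2=\frac{\rho_2(\rho_2+\eta)}{\rho_2+\eta\beta_l},
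$$

and division yields

$$
\varphi=\eta(1-\alpha_l-\beta_l)-\eta^2\left(\frac{\alpha_l(1-\alpha_l)}{\rho_1-\eta+\eta\alpha_l}+\frac{\beta_l(1-\beta_l)}{\rho_2+\eta\beta_l}\right). \tag{14}
$$

(i) If all margins were positive, (13) would give $\alpha_l+\alpha_{\neg l}>1$ and $\beta_l+\beta_{\neg l}>1$. But (14) would give $\alpha_l+\beta_l<1$ and $\alpha_{\neg l}+\beta_{\neg l}<1$. These four inequalities are inconsistent.

(ii) Substitute into (13) and (14).

(iii) Put $\kappa=\eta/50$. In (13), $\sigma_i<0$ implies $\varphi\le\sigma_i$. The tests of types 1 and 2 therefore give, respectively,

$$
\alpha(\Gamma)\ge1-\kappa,\qquad\beta(\Gamma)\ge1-\kappa. \tag{15}
$$

Since $\rho_1-\eta+\eta\alpha_l\le2$, the tests of type 3 give

$$
\alpha_l+\beta_l+\frac\eta2\alpha_l(1-\alpha_l)\le1+\kappa. \tag{16}
$$

Add (16) for $l$ and $\neg l$, and apply (15) to $\Gamma=\{l,\neg l\}$. We obtain

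$$
\alpha_l(1-\alpha_l)\le\frac{8\kappa}\eta=\frac4{25},\qquad\alpha_l+\alpha_{\neg l}\le1+3\kappa<\frac85 .
$$

The first inequality is the claim about $\alpha_l$. By the second, the literals with $\alpha_l\ge4/5$ can all be made true simultaneously. By (15), every clause has $\alpha(\Gamma)>3/5$. It thus contains a literal with $\alpha_l>1/5$, and hence with $\alpha_l\ge4/5$. □

ETH asserts that, for some $c>0$, 3-SAT with $\nu$ variables has no deterministic algorithm running in time $O(2^{c\nu})$. By the sparsification lemma [20], it implies that for some $c'>0$ there is none running in time $2^{c'(\nu+\mu)}\operatorname{poly}(\nu+\mu)$.

**Theorem 6.** *Fix $p\ge2$. The following statements hold for instances that satisfy (A) with $R=2$, have exact constraints and numerators, and have only two uncertain denominators and two numerators that change sign.*

*(i) Deciding whether $V^*\ge3/10$ is strongly NP-hard. Unless $\mathrm P=\mathrm{NP}$, $V^*$ cannot be approximated within $\varepsilon$ in time $\operatorname{poly}(L,1/\varepsilon)$.*

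*(ii) Under ETH there is $c_p>0$ such that no deterministic algorithm approximates $V^*$ within $\varepsilon$ in time $2^{c_p\varepsilon^{-(p-1)/2}}\operatorname{poly}(L)$, even on inputs with $\varepsilon\ge\omega^2/36000$.*

*(iii) For every sufficiently small $\varepsilon$, some instance has $\chi(\varepsilon)\ge2^{\Omega(\varepsilon^{-(p-1)/2})}$.*

*Proof.* By Lemmas 2 and 3, Problem 2 has

$$
V^*=\frac3{10}\ \text{ if the formula is satisfiable},\qquad V^*<\frac3{10}-\frac{\eta^2}{500}\ \text{ otherwise}.
$$

Take $\varepsilon=\eta^2/1000$, which is at least $\omega^2/36000$. A number within $\varepsilon$ of $V^*$ is at least $3/10-\varepsilon$ exactly when the formula is satisfiable. The numerators and denominators of the data, and also $1/\varepsilon$, are polynomially bounded in $N$. This proves (i).

Since $M\le2N^{1/k}$,

$$
\varepsilon^{-k/2}=\bigl(400\sqrt{1000}\,kM\bigr)^k=O(\nu+\mu).
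$$

For sufficiently small $c_p$, an algorithm as in (ii) would therefore decide 3-SAT in time $2^{c'(\nu+\mu)}\operatorname{poly}(\nu+\mu)$. This proves (ii).

For (iii), take the formula with no clauses, and choose the largest $\nu$ for which $\eta^2/500\ge\varepsilon$. Then $\nu=\Theta(\varepsilon^{-k/2})$. The $2^\nu$ truth assignments give $2^\nu$ maximizers of $V$. The midpoint of any two of them has some $\alpha_l=1/2$, so its value is below $V^*-\varepsilon$ by Lemmas 2 and 3(iii). Hence no convex set in the definition of $\chi(\varepsilon)$ contains two of these maximizers. □

## 5. Concluding Remarks

The sign normalization that is harmless for exact data marks a real boundary for interval data. Under (A), the worst optimal value can be approximated at a cost polynomial in $1/\varepsilon$ when at most one numerator changes sign. Once two numerators may change sign, the dependence on $\varepsilon$ becomes $2^{\Theta(\varepsilon^{-(p-1)/2})}$, assuming ETH. The transition in accuracy occurs at order $\omega^2$. For $R=2$, error $16p\,\omega^2$ is attainable at polynomial cost, while allowing errors down to $\omega^2/36000$ already forces the full exponential cost.

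The constants in Section 3 are large, and the algorithm is meant to show that the lower bound is sharp, not to serve as a practical method. We have not determined the best dependence on $p$ and $R$.

## References

[1] X. Huang, Y. Gao, B. Zhang, and X. Liu, "An effective computational algorithm for the global solution of a class of linear fractional programming," *Mathematical Problems in Engineering*, vol. 2020, Article ID 3580419, 2020.

[2] A. Charnes and W. W. Cooper, "Programming with linear fractional functionals," *Naval Research Logistics Quarterly*, vol. 9, pp. 181–186, 1962.

[3] T. Matsui, "NP-hardness of linear multiplicative programming and related problems," *Journal of Global Optimization*, vol. 9, pp. 113–119, 1996.

[4] D. Depetrini and M. Locatelli, "Approximation of linear fractional-multiplicative problems," *Mathematical Programming*, vol. 128, pp. 437–443, 2011.

[5] S. Mittal and A. S. Schulz, "An FPTAS for optimizing a class of low-rank functions over a polytope," *Mathematical Programming*, vol. 141, pp. 103–120, 2013.

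[6] P. Shen, B. Huang, and L. Wang, "Range division and linearization algorithm for a class of linear ratios optimization problems," *Journal of Computational and Applied Mathematics*, vol. 350, pp. 324–342, 2019.

[7] F. Abad, M. Allahdadi, and H. Nehi, "Interval linear fractional programming: optimal value range of the objective function," *Computational and Applied Mathematics*, vol. 39, no. 4, 2020.

[8] A. Mostafaee and M. Hladík, "Optimal value bounds in interval fractional linear programming and revenue efficiency measuring," *Central European Journal of Operations Research*, vol. 28, pp. 963–981, 2020.

[9] M. Hladík, "Generalized linear fractional programming under interval uncertainty," *European Journal of Operational Research*, vol. 205, pp. 42–46, 2010.

[10] M. Fiedler, J. Nedoma, J. Ramík, J. Rohn, and K. Zimmermann, *Linear Optimization Problems with Inexact Data*, Springer, 2006.

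[11] M. Rada, M. Hladík, E. Radová Garajová, F. Carrabs, R. Cerulli, and C. D'Ambrosio, "Minimum cost network flow with interval capacities: the worst-case scenario," arXiv:2602.01360, 2026.

[12] L. Boveroux, M. Carvalho, A. Lodi, and Q. Louveaux, "On the complexity of linear programs with parametric constraint matrices," arXiv:2610.20422, 2026.

[13] S. A. Vavasis, "Approximation algorithms for indefinite quadratic programming," *Mathematical Programming*, vol. 57, pp. 279–311, 1992.

[14] E. M. Bronshtein, "ε-entropy of convex sets and functions," *Siberian Mathematical Journal*, vol. 17, pp. 393–398, 1976.

[15] S. Arya, G. D. da Fonseca, and D. M. Mount, "Optimal approximate polytope membership," in *Proceedings of SODA*, pp. 270–288, 2017.

[16] S. Fitzpatrick, "Representing monotone operators by convex functions," *Proceedings of the Centre for Mathematical Analysis, Australian National University*, vol. 20, pp. 59–65, 1988.

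[17] M. Lubin, J. P. Vielma, and I. Zadik, "Mixed-integer convex representability," *Mathematics of Operations Research*, vol. 47, pp. 720–749, 2022.

[18] A. Ben-Tal and A. Nemirovski, "Robust solutions of uncertain linear programs," *Operations Research Letters*, vol. 25, pp. 1–13, 1999.

[19] T. Bonnesen and W. Fenchel, *Theorie der konvexen Körper*, Springer, 1934.

[20] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *Journal of Computer and System Sciences*, vol. 63, pp. 512–530, 2001.
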